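\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{Polylogarithmic sparsity, linearly many measurements: a conditional exponential gap for compressed sensing with coherent tight frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal in $\R^n$ that is a combination of $s$ vectors from a tight frame of size $d$ is stably determined by $O(s\log d)$ linear measurements, whatever the coherence of the frame. Assuming that planted random label cover is subexponentially hard, we show that polynomial-time recovery can require exponentially more. With both $s$ and $\log d$ polylogarithmic in $n$, every stable polynomial-time scheme needs more than $n/2$ measurements, hence at least $\exp((s\log d)^\gamma)$ for a constant $\gamma>0$. The measurements may be designed for the frame and chosen adaptively, and the estimate need not be sparse. If planted label cover is hard up to its log-density threshold, more than $n/2$ measurements are also needed for $s=n^{1/r}$ and $d=n^{O(r)}$, for every fixed integer $r$. The same lower bounds hold for sparse linear regression with a Gaussian design of known covariance. We prove unconditionally that low-degree tests fail throughout the range of the hypothesis.
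\end{abstract}

\section{Introduction}
In compressed sensing \cite{CRT,Donoho}, an unknown signal $f\in\R^n$ is to be reconstructed from
$$y=Af+z,$$
where $A$ has $m\ll n$ rows and $z$ is a small error. Many signals of interest are sparse only in a redundant system. Let $D$ be an $n\times d$ tight frame, that is, $DD^*=I$. The matrix $A$ has the $D$-RIP with constant $\delta_s$ if
$$(1-\delta_s)\|Dx\|_2^2\le\|ADx\|_2^2\le(1+\delta_s)\|Dx\|_2^2$$
for all $s$-sparse $x$. A Gaussian matrix with $O(s\log d)$ rows has this property with high probability, however coherent $D$ may be. Cand\`es, Eldar, Needell and Randall \cite{CENR} proved that $l_1$-analysis minimization is stable if $\delta_{2s}<0.08$. Li and Lin \cite{LiLin} relaxed this to $\delta_{2s}<0.493$, and to $\delta_{2s}<1/2$ for $l_q$-analysis with small $q$.

These theorems bound the error by the tail of $D^*f$. They do not in general cover the signals
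$$f=Dx,\qquad\|x\|_0\le s,$$
because $D^*Dx$ can be far from sparse. The $D$-RIP still determines such a signal stably, by a search over all supports. Efficient methods are known when $D$ is incoherent \cite{RSV}, or when one can approximately project onto the set of sparse signals \cite{DNW}. This leaves a basic question. Is efficient compressed sensing of these signals possible in every tight frame?

Finding sparse \emph{coefficients} is hard in several senses \cite{Nat,FKT,ZWJ,GVV,LMW}, but a method that only estimates $f$ need not find them. Strong lower bounds are also known for the preconditioned Lasso \cite{KKMR1,KKMR2}. For general algorithms the question has been studied with Gaussian measurements, under the name of improper sparse linear regression. To our knowledge, the best published bound is $m\ge s^{2-o(1)}$. It is due to Buhai, Ding and Tiegel \cite{BDT} and to Kelner, Koehler, Meka and Rohatgi \cite{KKMR3}, who assume the hardness of negative-spike sparse PCA and take the covariance to be unknown. As stressed in \cite{CMS}, the known efficient algorithms are exponentially far from the statistical limit. We give a conditional lower bound of exponential size, and it applies to all choices of measurements.

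\begin{definition}[Scheme]\label{scheme}
A scheme is a randomized algorithm that is given $s$ and a tight frame $D\in\Q^{n\times d}$. It chooses rational vectors $A_1,\dots,A_m$ of norm at most $1$, receives a number $y_i$ after each choice, and returns $\hat f\in\Q^n$. It is efficient if it runs in polynomial time. It recovers at $(n,d,s)$ if
$$\mathbb P\big(\|\hat f-f\|_2\le1/10\big)\ge2/3$$
for every such $D$, every $f=Dx$ with $\|x\|_0\le s$ and $\|f\|_2\le1$, and all answers with $|y_i-\langle A_i,f\rangle|\le d^{-c}$. Here $c\ge1$ is any constant attached to the scheme.
\end{definition}

Our assumption concerns the following testing problem. Write $[k]=\{1,\dots,k\}$.

\begin{definition}[Planted label cover]
An instance with parameters $(k,N,t,a,b)$ has $k$ variables and $N$ constraints of arity $t$. For each $\nu\in[N]$ and $\tau\in[t]$, it specifies a variable $j(\nu,\tau)\in[k]$ and a table $\pi_{\nu,\tau}:[a]\to[b]$. In a null instance, all these variables and table entries are independent and uniform. A planted instance is obtained from a null instance by drawing uniform labels $\sigma\in[a]^k$ and uniform values $\rho\in[b]^N$, and resetting
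$$\pi_{\nu,\tau}(\sigma_{j(\nu,\tau)})=\rho_\nu\quad\text{for all }\nu,\tau.$$
The advantage of a test is the absolute difference of its acceptance probabilities in the two cases.
\end{definition}

\begin{hyp}[$H(\alpha,\beta)$, for $0<\alpha<\beta<1$]
There is $\delta>0$ such that, whenever $k$ is large and
\begin{equation}\label{range}
k\le N,\qquad Nt^2\le k^{1+\alpha},\qquad a\ge k^3b^{1/(1-\beta)},
\end{equation}
every Boolean circuit of size at most $2^{k^\delta}$ has advantage at most $k^{-\delta}$.
\end{hyp}

Planted random label cover was proposed as a hard problem by Chlamt\'a\v c, Manurangsi, Moshkovitz and Vijayaraghavan \cite{CMMV}, following the log-density method of \cite{BCCFV}. In our parameters the log-density threshold is $\beta=\alpha$. Our hypothesis is a variant of their proposal, with an unbalanced graph and a subexponential time bound. We do not know how to derive it from a worst-case assumption. As evidence for it, we prove a low-degree lower bound, as was done in \cite{BDT,KKMR3} for their assumption.

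Our first result, Theorem \ref{thm1}, assumes $H(\alpha,\beta)$ for just one pair, with $\alpha$ as small and $\beta$ as close to $1$ as one likes. It shows that efficient schemes need more than $n/2$ measurements even when $s$ and $\log d$ are both $(\log n)^{O(1)}$. In that range exhaustive search needs only $(\log n)^{O(1)}$ measurements. Thus
$$m\ge\exp\big((s\log d)^\gamma\big)\quad\text{for a constant }\gamma>0.$$
Since $n\le d$ measurements always suffice, a bound in terms of $s\log d$ can be improved only in the value of $\gamma$.

Our second result, Theorem \ref{thm2}, assumes $H(\alpha,\beta)$ for all $\alpha<\beta$ and treats frames of polynomial size. For every fixed integer $r$, more than $n/2$ measurements are needed at $s=n^{1/r}$ and $d=n^{200r}$. This is a lower bound of the form
$$m\ge\exp\big(\Omega(\sqrt{\log s\,\log d}\,)\big).$$
For $s=d^\varepsilon$ with small fixed $\varepsilon$ it reads $d^{\Omega(\sqrt\varepsilon)}$, compared with $s^2=d^{2\varepsilon}$. Both results carry over to unions of two orthonormal bases and to regression with known covariance. Our bounds are linear in $n$ but not in $d$. They do not decide whether $o(d)$ samples suffice for efficient regression.

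The proof uses a label cover instance to build a matrix that maps a vector with $k$ nonzero entries to a prescribed vector with $N\gg k$ nonzero entries, and that hides the prescribed vector. A product of such matrices expands a very sparse vector into a whole Gaussian signal. Each factor shrinks the set of positions available to a nonzero entry. The strength of the result depends on controlling this loss, which we do with two codes over the reals. The first is a real version of the interpolation method in private information retrieval \cite{CGKS}. The second has nearly linear length. It combines an identity of the kind used for matching vector codes \cite{DGY} with local interpolation as in nonuniform Fourier transforms \cite{DR}. The factors are composed by the usual hybrid argument of cryptography \cite{Gol}.

Section 2 contains the general reduction. In Section 3 we construct the codes and prove the lower bounds, for general sparsity in Subsection 3.1 and for frames of polynomial size in Subsection 3.2. Their consequences are in Subsection 3.3. Section 4 contains the low-degree bound, Theorem \ref{thm3}.

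\section{Lemmas}
Let $e_u$ denote a standard basis vector and $\|\cdot\|$ the spectral norm. For $\sigma\in[a]^k$, put
$$E(\sigma)=(e_{\sigma_1},\dots,e_{\sigma_k})\in\R^{ka}.$$
This vector is $k$-sparse.

\begin{definition}
An $(a',t,b,p,\eta)$-code consists of maps $\phi_\tau:[b]\to\Q^{a'}$ and permutations $g^u_\tau$ of $[b]$, for $\tau\in[t]$ and $u\in[a']$, with the following property. For each $u$, all but a fraction $p$ of the points $\rho\in[b]$ satisfy
\begin{equation}\label{code}
\Big\|\sum_{\tau=1}^t\phi_\tau\big(g_\tau^u(\rho)\big)-e_u\Big\|_2\le\eta.
\end{equation}
\end{definition}

For uniform $\rho$, the law of a single term in (\ref{code}) does not depend on $u$. By deleting coordinates, a code for $a'$ gives a code for any smaller value.

Fix such a code, an instance $\mathcal I$ with parameters $(k,N,t,a,b)$, and a message $u\in[a']^N$. Define an $Na'\times ka$ matrix $B(\mathcal I,u)$ as follows. Its columns are indexed by $(j,\lambda)\in[k]\times[a]$, and the $\nu$-th block of column $(j,\lambda)$ is
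\begin{equation}\label{B}
\sum_{\tau:\,j(\nu,\tau)=j}\phi_\tau\big(g_\tau^{u_\nu}(\pi_{\nu,\tau}(\lambda))\big)\in\Q^{a'}.
\end{equation}

\begin{lemma}\label{step}
Fix $u$. If $\mathcal I$ is planted with labels $\sigma$, then with probability at least $1-Np$,
$$\|B(\mathcal I,u)E(\sigma)-E(u)\|_2\le N\eta.$$
If $\mathcal I$ is null, the law of $B(\mathcal I,u)$ does not depend on $u$.
\end{lemma}
\begin{proof}
In the planted case, the $\nu$-th block of $B(\mathcal I,u)E(\sigma)$ is $\sum_\tau\phi_\tau(g_\tau^{u_\nu}(\rho_\nu))$, and $\rho_\nu$ is uniform. Apply (\ref{code}) and a union bound. In the null case, the tables $g_\tau^{u_\nu}\circ\pi_{\nu,\tau}$ are independent and uniform for every $u$, and they are independent of the variables $j(\nu,\tau)$. The message enters (\ref{B}) only through these tables.
\end{proof}

\begin{lemma}\label{frame}
Let $B\in\Q^{n\times d'}$ and $d\ge n+d'$. In time polynomial in $d$ and the length of $B$, one can compute a tight frame $D\in\Q^{n\times d}$ with the following property. For every $x'$ there is $x$ with $\|x\|_0=\|x'\|_0$ and
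$$\|Dx-Bx'\|_2\le4^{-n}\|Bx'\|_2.$$
\end{lemma}
\begin{proof}
Choose a rational $\kappa>0$ of polynomial length with $\kappa\|B\|\le2^{-n}$. Put $H=\kappa^2BB^*$ and
$$D=(I+H)^{-1}\,[\,2\kappa B,\ I-H,\ 0\,].$$
Since $4H+(I-H)^2=(I+H)^2$, we have $DD^*=I$. For $x=(x'/(2\kappa),0,0)$ we get $Dx=(I+H)^{-1}Bx'$. Finally, $\|I-(I+H)^{-1}\|\le\|H\|\le4^{-n}$.
\end{proof}

A \emph{chain} of length $\ell$ starts from $k_0=n^2$ and $a_0=2$. At each level $i=1,\dots,\ell$ it has instance parameters $(k_i,k_{i-1},t_i,a_i,b_i)$ and an $(a_{i-1},t_i,b_i,p_i,\eta_i)$-code. Let $\Gamma_i$ be the largest possible norm of a matrix (\ref{B}) at level $i$. Let $S$ be an upper bound for $d$, $\ell$, all instance parameters, and the total bit length of the codes written out as tables.

\begin{lemma}\label{reduction}
Let $n\to\infty$ along a sequence with $\log d\le\sqrt n$. Suppose that an efficient scheme with constant $c$ recovers at $(n,d,s)$ from $m\le n/2$ measurements. Suppose also that there are chains with
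\begin{equation}\label{chain}
k_\ell\le s,\quad n+k_\ell a_\ell\le d,\quad\sum_{i=1}^\ell k_{i-1}p_i=o(1),\quad\sum_{i=1}^\ell k_{i-1}\eta_i\prod_{j<i}\Gamma_j=o(d^{-c}).
\end{equation}
Then there are circuits of size $S^{O(1)}$, one for the testing problem at each level, whose advantages add up to at least $2/3-o(1)$.
\end{lemma}
\begin{proof}
\emph{The signal.} Let $G\sim N(0,I_n/(4n))$. Every number in $[-1,1]$ is within $2^{-n}$ of a sum $\sum_{l=1}^n\pm2^{-l}$. Round each coordinate of $G$ to the nearest such sum, call the result $\bar G$, and record the signs in $\sigma^0\in[2]^{n^2}$. Then $\bar G=RE(\sigma^0)$ for a fixed rational matrix $R$ with $\|R\|\le1$. With probability $1-o(1)$,
\begin{equation}\label{round}
\|G\|_2\le0.6,\qquad\|G-\bar G\|_2\le\sqrt n\,2^{-n}.
\end{equation}

\emph{The test.} Given $\bar G$ and matrices $B_1,\dots,B_\ell$, apply Lemma \ref{frame} to $B=RB_1\cdots B_\ell$ and run the scheme on the resulting frame $D$. Put $\Delta=d^{-\lceil c\rceil}/2$, and answer the measurement $A_i$ by
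\begin{equation}\label{answer}
y_i=\Delta\big\lfloor\langle A_i,\bar G\rangle/\Delta+\xi_i\big\rfloor.
\end{equation}
Here the $\xi_i$ are independent uniform multiples of $2^{-n}$ in $[0,1)$. Accept if $\|\hat f-\bar G\|_2\le1/5$.

\emph{The experiments.} For $0\le i\le\ell$, experiment $i$ draws $G$ and instances $\mathcal I_1,\dots,\mathcal I_\ell$ independently. For $j\le i$, the instance $\mathcal I_j$ is planted with labels $\sigma^j$, and $B_j=B(\mathcal I_j,\sigma^{j-1})$. For $j>i$, it is null, and $B_j=B(\mathcal I_j,\mathbf 1)$ with the constant message $\mathbf 1$. Let $P_i$ be the probability that the test accepts.

Consider experiment $\ell$. We have the telescoping identity
$$BE(\sigma^\ell)-\bar G=\sum_{i=1}^\ell RB_1\cdots B_{i-1}\big(B_iE(\sigma^i)-E(\sigma^{i-1})\big).$$
By Lemma \ref{step} and (\ref{chain}), its norm is $o(d^{-c})$ with probability $1-o(1)$. By Lemma \ref{frame} and (\ref{round}), there is then a signal $f=Dx$ with $\|x\|_0\le s$, $\|f\|_2\le1$ and $\|f-\bar G\|_2=o(d^{-c})$. The answers (\ref{answer}) are within $d^{-c}$ of $\langle A_i,f\rangle$. Hence $P_\ell\ge2/3-o(1)$.

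In experiment $0$, the frame is independent of $G$. Replace $\bar G$ by $G$ in (\ref{answer}). By (\ref{round}) and the randomness of the $\xi_i$, this changes the run with probability at most
$$m\big(\sqrt n\,2^{-n}/\Delta+2^{-n}\big)+o(1)=o(1).$$
In the modified run, condition on $D$, the $\xi_i$, the coins of the scheme, and the exact values $\langle A_i,G\rangle$. These determine $A_1,\dots,A_m$ and $\hat f$. By induction on the number of measurements, the projection of $G$ onto $V=\{A_1,\dots,A_m\}^\perp$ has conditional law $N(0,I_V/(4n))$. Also $\dim V\ge n/2$. Among balls of a given radius, the centred one has the largest Gaussian measure. Therefore
$$\mathbb P\big(\|\hat f-G\|_2\le1/4\big)\le\mathbb P\big(\chi^2_{\lceil n/2\rceil}\le n/4\big)=o(1),$$
and $P_0=o(1)$.

It remains to compare experiments $i$ and $i-1$. In experiment $i$, the labels $\sigma^i$ are used only to generate $\mathcal I_i$. The test is therefore a function of $\mathcal I_i$ and of random data independent of it. Feed this function a null instance instead. By Lemma \ref{step}, the message $\sigma^{i-1}$ can then be replaced by $\mathbf 1$ without changing the joint law of $(\bar G,B_1,\dots,B_\ell)$. This gives experiment $i-1$, so the function has advantage $|P_i-P_{i-1}|$.

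By averaging, we can fix the other random data without decreasing the advantage. With the codes stored as tables, the function becomes a circuit of size $S^{O(1)}$. The advantages add up to at least $P_\ell-P_0$.
\end{proof}

\section{Lower bounds for efficient recovery}
We now construct chains whose parameters satisfy (\ref{range}) at every level. Since $d$ exceeds $a_\ell$, the aim is to keep $b$ small in terms of $a'$. At the same time, $t$ must stay below a small power of $k$.

\subsection{General sparsity}
The first code is exact. It extracts the leading coefficient of a polynomial along a random line.

\begin{lemma}\label{exact}
Let $h\ge1$ and $M,L\ge2$ be integers, and put $t=h(M-1)+1$. There is an $(M^h,t,L^{h+1},p,0)$-code with $p\le(h+1)tM/L$. Its entries have bit length polynomial in $t$ and $\log L$.
\end{lemma}
\begin{proof}
Identify $[M^h]$ with $\{0,\dots,M-1\}^h$ and $[L^{h+1}]$ with $\{0,\dots,L-1\}^{h+1}$. Put $J=t-1$. For each $v$ in the first set, let
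$$P_v(z_0,\dots,z_h)=\prod_{i=1}^h\ \prod_{\substack{0\le l<M\\l\ne v_i}}\frac{z_i-lz_0}{v_i-l}.$$
This polynomial is homogeneous of degree $J$. For $\tilde u=(1,u)$, the value $P_v(\tilde u)$ is $1$ if $v=u$ and $0$ otherwise. For $\tau=0,\dots,J$, define
$$g^u_\tau(\rho)=\rho+\tau\tilde u\pmod L,\qquad\phi_\tau(z)=\frac{(-1)^{J-\tau}}{J!}\binom J\tau\big(P_v(z)\big)_v.$$
Apart from a fraction at most $(h+1)tM/L$ of the points $\rho$, all coordinates of $\rho+J\tilde u$ are less than $L$, so no reduction modulo $L$ occurs. The $v$-th coordinate of the sum in (\ref{code}) is then the $J$-th finite difference of $\tau\mapsto P_v(\rho+\tau\tilde u)$, divided by $J!$. This is the coefficient of $\tau^J$, which equals $P_v(\tilde u)$. The bound on the bit length follows from the formulas.
\end{proof}

We will take both $M$ and $L$ to be fixed powers of $k$. One level then changes $\log a$ and $\log k$ by constant factors, so $O(\log\log n)$ levels cost only a polylogarithmic factor in $\log d$. This gives our first main theorem.

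\begin{thm}\label{thm1}
Assume $H(\alpha,\beta)$ for some $0<\alpha<\beta<1$. There are constants $C_0,C_1$ such that the following holds for every efficient scheme and all sufficiently large $n$. If
$$(\log n)^{C_0}\le s\le n,\qquad d=\Big\lceil n^{(2\log n/\log s)^{C_1}}\Big\rceil,$$
then the scheme does not recover at $(n,d,s)$ from $m\le n/2$ measurements.

In particular, for $s=\lceil(\log n)^{C_0}\rceil$ we have $s\log d=(\log n)^{O(1)}$, and efficient recovery requires
$$m>n/2\ge\exp\big((s\log d)^\gamma\big),\qquad\gamma=1/(C_0+C_1+2).$$
\end{thm}
\begin{proof}
Starting from $k_0=n^2$, put $k_i=\lceil k_{i-1}^{1/(1+\alpha/2)}\rceil$, and stop at the first $\ell$ with $k_\ell\le s$. All the $k_i$ are at least $s^{2/3}$. For large $n$ we have $\log k_i\le(\log k_{i-1})/(1+\alpha/3)$. With $X=2\log n/\log s\ge2$, it follows that
\begin{equation}\label{depth}
(1+\alpha/3)^{\ell-1}\le X,\qquad\ell=O(\log\log n).
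\end{equation}
At level $i$, use Lemma \ref{exact} with
$$M_i=\lfloor k_i^{\alpha/8}\rfloor,\qquad h_i=\Big\lceil\frac{\log a_{i-1}}{\log M_i}\Big\rceil,\qquad L_i=k_i^3.$$
Thus $b_i=k_i^{3(h_i+1)}$. Put $a_i=\lceil k_i^3b_i^{1/(1-\beta)}\rceil$.

We first bound the size of the frame. Since $\log M_i\ge(\alpha/9)\log k_i$,
$$(h_i+1)\log k_i\le(9/\alpha)\log a_{i-1}+2\log k_i.$$
Hence $\log a_i\le K(\log a_{i-1}+\log n)$ for a constant $K=K(\alpha,\beta)\ge1$. By induction, $\log a_i\le(2K)^i\log n$. By (\ref{depth}), we can choose $C_1=C_1(\alpha,\beta)$ so that $(2K)^\ell+2\le X^{C_1}$. Then $a_i\le d$ for all $i$, and
$$n+k_\ell a_\ell\le n^2a_\ell\le d,\qquad\log d\le(\log n)^{C_1+1}.$$

Now choose $C_0$ so large that
\begin{equation}\label{large}
\min\{k_i^{\alpha/8},k_i^\delta\}\ge(\log n)^{C_1+2}\quad\text{for all }i.
\end{equation}
This is possible because $k_i\ge(\log n)^{2C_0/3}$ and $C_1$ does not depend on $C_0$. It gives $h_i\le k_i^{\alpha/8}$ and $t_i\le k_i^{\alpha/4}$. Since $k_i\le k_{i-1}\le k_i^{1+\alpha/2}$, condition (\ref{range}) holds at every level. Moreover,
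$$k_{i-1}p_i\le k_i^{1+\alpha/2}\cdot2k_i^{\alpha/2}\cdot k_i^{-3}\le2/k_i,\qquad\eta_i=0.$$
So (\ref{chain}) holds, and we may take $S=d^{O(1)}$.

Suppose that the scheme recovers from $m\le n/2$ measurements for infinitely many $n$. Lemma \ref{reduction} gives circuits of size $d^{O(1)}$ with total advantage at least $2/3-o(1)$. By (\ref{large}), their size is eventually below $2^{k_i^\delta}$ at every level. The hypothesis bounds their total advantage by $\ell k_\ell^{-\delta}=o(1)$, a contradiction. The last assertion follows from $\log d\le(\log n)^{C_1+1}$.
\end{proof}

\begin{rem}
A scheme may first compute a dual frame, a preconditioner, or a new dictionary from $D$. Under the hypothesis, therefore, no polynomial-time preprocessing extends the $l_1$-analysis guarantees of \cite{CENR,LiLin} to all signals $f=Dx$, even with $\exp((s\log d)^{o(1)})$ measurements.
\end{rem}

\subsection{Special case: frames of polynomial size}
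In Lemma \ref{exact}, $b$ is larger than $a'$ by a power. If a small error is allowed, $b$ can be made almost as small as $a'$.

\begin{lemma}\label{short}
Fix $h\ge1$. There is $C=C(h)$ such that, for all integers $M\ge2$, $L\ge3$ and all $\eta\in(0,1/2)$, there is an $(M^h,t,(32M)^hL,2/L,\eta)$-code with
$$t\le CM^2\log^{h+1}(M/\eta).$$
Its entries are rationals with numerators and denominators of size at most $L(M/\eta)^C$.
\end{lemma}
\begin{proof}
Write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$, $T=hM^2$ and $P=32M$. Let $u,v\in\{0,\dots,M-1\}^h$. The integer $\|v-u\|_2^2$ lies in $[0,T)$, so
\begin{equation}\label{sphere}
e_u(v)=\frac1T\sum_{\omega=0}^{T-1}\mathbf e\Big(\frac{\omega\|u\|_2^2}T\Big)\mathbf e\Big(\frac{\omega\|v\|_2^2}T\Big)\prod_{i=1}^h\mathbf e\Big(-\frac{2\omega u_iv_i}T\Big).
\end{equation}

We first move the frequencies in the product to the grid $P^{-1}\Z$. Write $-2\omega u_iP/T=z_i+\zeta_i$ with $z_i\in\Z$ and $0\le\zeta_i<1$, and let $z(\omega,u)=(z_i)_i$. The $i$-th factor equals
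$$\mathbf e(z_iv_i/P)(1+y_i)^{\zeta_i},\qquad y_i=\mathbf e(v_i/P)-1,\quad|y_i|<1/5.$$
The coefficients of the binomial series have modulus at most $1$. Keeping its first $W$ terms causes an error of at most $2\cdot5^{-W}$. What remains is a polynomial in $\mathbf e(v_i/P)$ of degree less than $W$, with coefficients of modulus at most $2^W$. For $z\in\Z_P^h$, define the vector
$$\chi_{\omega,z}(v)=\mathbf e\big(\omega\|v\|_2^2/T+\langle z,v\rangle/P\big).$$
Then (\ref{sphere}) gives, coordinatewise,
$$e_u=\sum_{\omega=0}^{T-1}\ \sum_{j\in\{0,\dots,W-1\}^h}c_{\omega,j}(u)\,\chi_{\omega,\,z(\omega,u)+j}+O_h(5^{-W}),\qquad|c_{\omega,j}(u)|\le2^{hW}.$$

Next we randomize the frequencies. For $w\in\Z_P^h$, multiply the $v$-th coordinate by $\mathbf e(\langle w,v-u\rangle/P)$. This fixes $e_u$ and preserves the size of the error. It shifts each frequency by $w$ and multiplies each coefficient by a phase. Now take real parts. Round the real coefficients to multiples of $2^{-W}$ and expand them in binary. Round the entries of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ to multiples of $2^{-(h+1)W}$. We obtain, coordinatewise,
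\begin{equation}\label{digits}
e_u=\sum_{\iota}\epsilon_\iota(u,w)\,\psi_\iota\big(w+z_\iota(u)\big)+O_h\big(TW^h2^{-W}\big),\qquad\epsilon_\iota(u,w)\in\{-1,0,1\}.
\end{equation}
The index $\iota$ consists of $\omega$, $j$, a choice of real or imaginary part, and a binary place $l\in[-W,hW]$. The shift is $z_\iota(u)=z(\omega,u)+j$. The vector $\psi_\iota(z)$ is $2^l$ times the chosen rounded part of $\chi_{\omega,z}$, so the map $\psi_\iota$ does not depend on $u$ or $w$. There are $O_h(TW^{h+1})$ indices. If $W$ is a sufficiently large multiple of $\log(M/\eta)$, the error in (\ref{digits}) has Euclidean norm at most $\eta$.

Finally we hide the digits. Identify $[b]$ with $\Z_P^h\times\{0,\dots,L-1\}$. For each $\iota$, use two terms:
\begin{gather*}
\phi_{\iota,\pm}(z,y)=\pm\,y\,\psi_\iota(z),\qquad g^u_{\iota,-}(w,y)=\big(w+z_\iota(u),\ y\big),\\
g^u_{\iota,+}(w,y)=\big(w+z_\iota(u),\ y+\epsilon_\iota(u,w)\bmod L\big).
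\end{gather*}
Both maps $g$ are permutations. Unless $y\in\{0,L-1\}$, these two terms add up to the $\iota$-th term of (\ref{digits}). This proves (\ref{code}) with $p=2/L$. The bounds on $t$ and on the entries follow from the choice of $W$.
\end{proof}

With this code, the main loss at each level is the one imposed by (\ref{range}). We use many levels, each close to the threshold $\alpha=\beta$.

\begin{thm}\label{thm2}
Assume $H(\alpha,\beta)$ for all $0<\alpha<\beta<1$, and fix an integer $r\ge1$. For every efficient scheme and all sufficiently large $n$, the scheme does not recover at $(n,n^{200r},\lfloor n^{1/r}\rfloor)$ from $m\le n/2$ measurements.
\end{thm}
\begin{proof}
Put $\ell=4r-1$. For $1\le i\le\ell$, let
$$k_i=\big\lceil n^{4/(i+2)}\big\rceil,\qquad\theta_i=(1+1/i)(1+2^{-i})\le3,\qquad\beta_i=1-1/\theta_i.$$
Then $\beta_i>1/(i+1)$. Fix $\alpha_i$ strictly between these two numbers. Let $h$ be a constant to be chosen. At level $i$, use Lemma \ref{short} with $M_i=\lceil a_{i-1}^{1/h}\rceil$ and $L_i=k_i^2$, and put $a_i=\lceil k_i^3b_i^{\theta_i}\rceil$. The numbers $a_i$ and $b_i$ do not depend on the errors $\eta_i$.

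Since $b_i=\Theta_h(a_{i-1}k_i^2)$, we have $a_i=n^{\lambda_i+o(1)}$, where $\lambda_0=0$ and
$$\lambda_i=\theta_i\Big(\lambda_{i-1}+\frac8{i+2}\Big)+\frac{12}{i+2}.$$
Dividing by $i+1$ gives
$$\frac{\lambda_i}{i+1}\le(1+2^{-i})\frac{\lambda_{i-1}}i+\frac{36}{(i+1)(i+2)}.$$
The last terms sum to at most $18$, and $\prod_i(1+2^{-i})\le e$. Thus $\lambda_i\le49(i+1)$ for every choice of $h$. For large $n$, it follows that $k_\ell\le\lfloor n^{1/r}\rfloor$ and $n+k_\ell a_\ell\le n^{200r}=d$.

We have $k_{i-1}=k_i^{1+1/(i+1)+o(1)}$. If $\eta_i$ is any fixed negative power of $n$, then $t_i\le n^{2\lambda_{i-1}/h+o(1)}$. We can therefore choose $h=h(r)$ so that $k_{i-1}t_i^2\le k_i^{1+\alpha_i}$ for all $i$ and all large $n$. Then (\ref{range}) holds at level $i$ for the pair $(\alpha_i,\beta_i)$. Also $k_{i-1}p_i=2k_{i-1}/k_i^2=o(1)$.

Choose $\eta_1,\dots,\eta_\ell$ in this order. Once $\eta_1,\dots,\eta_{i-1}$ are fixed negative powers of $n$, the bound on the entries in Lemma \ref{short} shows that $\Gamma_1,\dots,\Gamma_{i-1}$ are $n^{O(1)}$. A fixed negative power $\eta_i$ then makes $k_{i-1}\eta_i\prod_{j<i}\Gamma_j=o(d^{-c})$.

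So (\ref{chain}) holds with $S=n^{O(1)}$. If the scheme recovered for infinitely many $n$, Lemma \ref{reduction} would give polynomial-size circuits with advantage at least $1/(2\ell)$ at some level $i$. This contradicts $H(\alpha_i,\beta_i)$.
\end{proof}

\begin{rem}
This proof does not need subexponential hardness. It uses only that, in the range (\ref{range}) and with $a$ polynomial in $k$, circuits of polynomial size have advantage $o(1)$. We do not know whether the exponent $\sqrt{\log s\log d}$ is attained by an algorithm.
\end{rem}

\subsection{Two orthonormal bases and Gaussian designs}
Neither high redundancy nor adversarial noise is essential for the lower bounds.

\begin{cor}
Take the assumptions and the parameters $(n,d,s)$ of Theorem \ref{thm1} or of Theorem \ref{thm2}, with $n$ large.
\begin{enumerate}
\item[(a)] An efficient scheme needs more than $n/2$ measurements to recover the signals in $\R^d$ that are $2s$-sparse in an arbitrary given union of two orthonormal bases.
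\item[(b)] Suppose that a polynomial-time algorithm is given a positive semidefinite $d\times d$ matrix $\Sigma$ and $m$ independent samples
$$(X_i,\ \langle X_i,x\rangle+w_i),\qquad X_i\sim N(0,\Sigma),\quad w_i\sim N(0,1),$$
where $w_i$ is independent of $X_i$, $\|x\|_0\le s$ and $x^*\Sigma x\le1$. Suppose that, for all such $\Sigma$ and $x$, it returns with probability at least $3/4$ a vector $\hat x$, not necessarily sparse, with $(\hat x-x)^*\Sigma(\hat x-x)\le1/100$. Then $m>n/2$.
\end{enumerate}
\end{cor}
\begin{proof}
In each case we obtain a scheme for an arbitrary $n\times d$ tight frame $D$. Let $f=Dx$.

(a) The matrix $U=2D^*D-I$ is orthogonal, and $D^*f=(x+Ux)/2$. So $D^*f$ is $2s$-sparse in the rational tight frame $\frac15[3I,4U]$, and it has the same norm as $f$. Its measurement along $A_i$ equals $\langle DA_i,f\rangle$, where $\|DA_i\|_2\le1$. Applying $D$ to an estimate of $D^*f$ gives an estimate of $f$ with no larger error.

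(b) Take $\Sigma=D^*D$ and $c=2$. Draw $\Xi_i\sim N(0,I_n)$ and measure along $\Xi_i/\|\Xi_i\|_2$. Give the algorithm the sample
$$\big(D^*\Xi_i,\ \|\Xi_i\|_2\,y_i+w_i\big).$$
The mean of the response differs from $\langle D^*\Xi_i,x\rangle$ by at most $\|\Xi_i\|_2d^{-2}$. For $m\le n/2$, the samples are thus within total variation distance $O(n^{3/2}d^{-2})=o(1)$ of the required law. As usual, the Gaussian variables are generated to polynomially many digits. Return $\hat f=D\hat x$. Its squared error is $(\hat x-x)^*\Sigma(\hat x-x)$.
\end{proof}

\section{Low-degree tests for planted label cover}
The results of this section are unconditional. Fix $0<\alpha<\beta<1$, assume (\ref{range}), and put
$$\theta=1/(1-\beta),\qquad\delta_0=(\beta-\alpha)/2.$$
We call the array $j(\nu,\tau)$ the graph of the instance. For $U\subset[k]$, let
$$\operatorname{ex}(U)=\sum_{\nu=1}^N\big(\#\{\tau:j(\nu,\tau)\in U\}-1\big)_+.$$
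This is the number of independent equalities that planting imposes on the table entries of the variables in $U$.

\begin{lemma}\label{expansion}
With probability $1-O(k^{-\delta_0})$, every $U$ with $|U|\le k^{\delta_0}$ satisfies $\operatorname{ex}(U)\le\theta|U|$.
\end{lemma}
\begin{proof}
Fix $U$ of size $u\in[1,k^{\delta_0}]$. Put $p=u/k$ and $z=k^{1-\alpha}/u>1$. By (\ref{range}), $tpz\le1$ and $Nt^2p^2z\le u$. The constraints are independent, so
$$\E\,z^{\operatorname{ex}(U)}\le\Big(1+\sum_{i\ge2}\binom tip^iz^{i-1}\Big)^N\le(1+t^2p^2z)^N\le e^u.$$
Also $z^\theta\ge k^{\theta(1-\beta+\delta_0)}\ge k^{1+\delta_0}$. By Markov's inequality and a union bound over at most $k^u$ sets of each size, the failure probability is at most $\sum_{u\ge1}(ek^{-\delta_0})^u$.
\end{proof}

Fix the graph. The \emph{block} $(j,\lambda)\in[k]\times[a]$ consists of all entries $\pi_{\nu,\tau}(\lambda)$ with $j(\nu,\tau)=j$. Following \cite{Hop,Kun}, we say that a function of the tables has \emph{coordinate degree} at most $r$ if it is a sum of functions that each depend on at most $r$ blocks. This class contains all polynomials of degree $r$ in the indicator variables of the entries.

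\begin{thm}\label{thm3}
Assume (\ref{range}). With probability $1-O(k^{-\delta_0})$ over the graph, every function $F$ of coordinate degree at most $k^{\delta_0}$ satisfies
$$\big|\E_{\rm planted}F-\E_{\rm null}F\big|\le\frac2k\sqrt{\operatorname{Var}_{\rm null}F}.$$
\end{thm}
\begin{proof}
Fix a graph as in Lemma \ref{expansion}. Under the null law, the blocks are independent. So $F$ has an orthogonal Efron--Stein decomposition
$$F=\E_{\rm null}F+\sum_{1\le|W|\le k^{\delta_0}}F_W,$$
where $F_W$ depends only on the blocks in $W$ and has mean zero in each of them.

Given $\sigma$, the blocks other than the planted blocks $(j,\sigma_j)$ remain uniform and independent of everything else. Hence $F_W$ has conditional mean zero unless all blocks in $W$ are planted. This requires $W=\{(j,\lambda_j):j\in U\}$ for a set $U$ with $|U|=|W|$, and it then has probability $a^{-|U|}$.

On that event, the density of the blocks in $W$ with respect to the null law is $b^{\operatorname{ex}(U)}$ times the indicator of the planted equalities. Its second moment is $b^{\operatorname{ex}(U)}\le b^{\theta|U|}$. By the Cauchy--Schwarz inequality,
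$$|\E_{\rm planted}F_W|\le a^{-|U|}b^{\theta|U|/2}\big(\E_{\rm null}F_W^2\big)^{1/2}.$$
There are at most $(ka)^u$ such sets $W$ of size $u$. Applying the Cauchy--Schwarz inequality again, and then (\ref{range}), we get
$$\big|\E_{\rm planted}F-\E_{\rm null}F\big|^2\le\operatorname{Var}_{\rm null}F\cdot\sum_{u\ge1}\Big(\frac{kb^\theta}a\Big)^u\le\frac{\operatorname{Var}_{\rm null}F}{k^2-1}.\qedhere$$
\end{proof}

\begin{rem}
Theorem \ref{thm3} supports $H(\alpha,\beta)$ but does not prove it, since the hypothesis concerns all circuits. The lower bounds of Section 3 remain conditional.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamt\'a\v c, U. Feige and A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, STOC, 2010.
\bibitem{BDT} R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103.
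\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, arXiv:1005.2613.
\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006).
\bibitem{CMS} G. Chandrasekaran, R. Meka and K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211.
\bibitem{CMMV} E. Chlamt\'a\v c, P. Manurangsi, D. Moshkovitz and A. Vijayaraghavan, Approximation algorithms for label cover and the log-density threshold, SODA, 2017.
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, Private information retrieval, J. ACM 45 (1998).
\bibitem{DNW} M. A. Davenport, D. Needell and M. B. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, arXiv:1208.0353.
\bibitem{Donoho} D. L. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52 (2006).
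\bibitem{DR} A. Dutt and V. Rokhlin, Fast Fourier transforms for nonequispaced data, SIAM J. Sci. Comput. 14 (1993).
\bibitem{DGY} Z. Dvir, P. Gopalan and S. Yekhanin, Matching vector codes, SIAM J. Comput. 40 (2011).
\bibitem{FKT} D. Foster, H. Karloff and J. Thaler, Variable selection is hard, COLT, 2015.
\bibitem{Gol} O. Goldreich, Foundations of Cryptography, Vol. 1, Cambridge University Press, 2001.
\bibitem{GVV} A. Gupte, N. Vafa and V. Vaikuntanathan, Sparse linear regression and lattice problems, TCC, 2024.
\bibitem{Hop} S. B. Hopkins, Statistical inference and the sum of squares method, PhD thesis, Cornell University, 2018.
\bibitem{KKMR1} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, On the power of preconditioning in sparse linear regression, arXiv:2106.09207.
\bibitem{KKMR2} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Distributional hardness against preconditioned Lasso via erasure-robust designs, arXiv:2203.02824.
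\bibitem{KKMR3} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409.
\bibitem{Kun} D. Kunisky, Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing, preprint, 2024.
\bibitem{LiLin} S. Li and J. Lin, Compressed sensing with coherent tight frames via $l_q$-minimization for $0<q\le1$, arXiv:1105.3299.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.
\bibitem{Nat} B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
\bibitem{RSV} H. Rauhut, K. Schnass and P. Vandergheynst, Compressed sensing and redundant dictionaries, arXiv:math/0701131.
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, arXiv:1402.1918.
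\end{thebibliography}
\end{document}
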